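\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vadv}{\mathrm{val}_{\mathrm{adv}}}
\newcommand{\viid}{\mathrm{val}_{\mathrm{iid}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\supp}{supp}

\title{\bfseries An Exchange Law for Time-Sensitive Language Generation:\\ How Much Hallucination Breadth Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

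\begin{document}
\maketitle

\begin{abstract}
Ganju, McVoy, Dughmi and Teng showed that hallucination can be necessary for breadth when preferred strings must be generated by a deadline. We determine how much hallucination each collection of languages needs. For a countable collection, the answer is governed by the least list size $k$ with which it can be identified in the limit up to finite differences. Suppose a deterministic generator may hallucinate $c$ strings for each string that has fallen due. Under the worst preference order, and under a generic one, its optimal timely density is exactly $\min\{1/2,\,c/(k-1)\}$ on adversarial data and $\min\{1,\,c/(k-1)\}$ on i.i.d.\ data. For every uncountable Borel collection it is zero, however much the generator hallucinates. For an arbitrary fixed order, we characterize the optimal density of every countable collection, exactly on i.i.d.\ data and within a factor of two on adversarial data. Finally, we find the exact optimum for eventually consistent generators, for every order and for collections of any cardinality. It does not depend on the deadline.
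\end{abstract}

\section{Introduction}

Language generation in the limit owes much of its interest to a contrast. Identifying an unknown language from positive examples is rarely possible \cite{Gold,Angluin}. Generating new strings from it is possible for every countable collection \cite{KM}, and the generator can even produce half of the target, measured along a preference order on strings \cite{KW,KW2}.

Ganju, McVoy, Dughmi and Teng \cite{GMDT} asked that preferred strings also be produced early. In their model, the $i$th string of the target earns credit only if it is generated by time $D(i)$. They exhibited collections on which $o(D^{-1}(t))$ hallucinations by time $t$ force the timely density to zero. They also showed that, for superlinear deadlines, $\omega(D^{-1}(t))$ hallucinations give density $1/2$ on every countable collection. They read this as evidence that hallucination enables exploration, and called for a closer study of its role.

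These results concern the hardest collections. They do not say which collections need hallucination, how much a given collection needs, or how much breadth a given amount buys. They also leave open the budgets of order $D^{-1}(t)$, where the transition takes place.

We answer these questions, and find that deadlines bring identification back into the problem. A timely generator cannot wait for the data to decide between nested hypotheses. An adversary can force it to serve $k$ of them at once, where $k$ is the list size needed to identify the collection up to finite differences. When the smallest hypothesis is the true one, serving each of the other $k-1$ at density $\rho$ can cost $\rho$ hallucinations per deadline. We prove that this cost is both necessary and sufficient. Related work, and the sources of the techniques we build on, are discussed in Appendix~\ref{app:related}.

\subsection{Technical Preliminaries}

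\textbf{Basic Notation.}
The universe $U$ is countably infinite, and a \emph{preference order} is a bijective enumeration of $U$. A \emph{language} is an infinite subset of $U$, and a \emph{collection} $\calL$ is a nonempty set of languages. We write $L_i$ for the first $i$ strings of $L$ and $\rk_L(x)$ for the position of $x$ in $L$. The lower density of a set $Q$ in $L$ is $d(Q,L)=\liminf_i |Q\cap L_i|/i$.

The preference orders form a Polish space whose basic open sets fix an initial segment. A property holds for a \emph{generic} order if it holds on a countable intersection of dense open sets. By the Baire category theorem such orders exist, and they can begin with any prescribed finite segment.

\textbf{The Language Generation Game.}
The generator knows $\calL$ and the order. An \emph{instance} consists of a target $K\in\calL$ and a source of data $e_1,e_2,\ldots$. In the \emph{adversarial} model of \cite{GMDT}, the source is an enumeration of $K$, possibly with repetitions. In the \emph{i.i.d.} model, the data are independent draws from an unknown distribution with support exactly $K$.

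A string is \emph{used} once it has been observed or output. In round $t$ the generator observes $e_t$ and then outputs an unused string $o_t$. If $e_t$ was unused before this round, we say that it is \emph{stolen}. Put $S_t=\{e_1,\ldots,e_t\}$ and $O_t=\{o_1,\ldots,o_t\}$. Generators are defined on all finite data sequences and need not be computable.

\textbf{Breadth and Timeliness.}
A \emph{deadline function} is a nondecreasing $D:\bbN\to\bbN$ with $D(i)\ge i$. A string $x\in K$ is \emph{on time} if $x\in O_{D(\rk_K(x))}$. Let $\mu_i(K)$ be the fraction of $K_i$ that is on time. A generator \emph{achieves density $\rho$} if $\liminf_i\mu_i(K)\ge\rho$ almost surely on every instance.

\textbf{Hallucination and Consistency.}
A \emph{profile} $(D,H)$ consists of a deadline function and a nonincreasing hallucination rate $H(t)\to0$. We require that the budget $B(t)=tH(t)$ be nondecreasing and that the \emph{allowance}
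\[
c=\lim_{i\to\infty}\frac{B(D(i))}{i}\in[0,\infty]
\]
exist. For example, $D(i)=i^2$ and $B(t)=c\sqrt t$ have allowance $c$. The negative and positive regimes of \cite{GMDT} correspond to $c=0$ and $c=\infty$.

A generator \emph{obeys} $H$ if $|O_t\setminus K|\le B(t)+O(1)$ almost surely on every instance, where the constant may depend on the run. Obeying $H\equiv0$ is eventual consistency. We write $\vadv$ and $\viid$ for the suprema of the densities achieved in the two models by deterministic generators that obey $H$, with $\sup\emptyset=0$.

\textbf{Chains and Depth.}
A \emph{tell-tale assignment} $T$ gives each $L\in\calL$ a finite set $T(L)\subseteq L$. A language is \emph{active} at a finite sample $S$ if $T(L)\subseteq S\subseteq L$. A \emph{chain} is a sequence $M^1\supsetneq\cdots\supsetneq M^m$ in $\calL$ with $m\geq 1$, and $M^m$ is its \emph{bottom}. It is a \emph{$T$-chain} if its bottom contains $T(M^a)$ for every $a$. It is \emph{essential} if every difference $M^a\setminus M^{a+1}$ is infinite. Subchains of $T$-chains are $T$-chains, and enlarging $T$ creates no new ones.

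\begin{definition}[Depth]
The depth of a countable collection is the least $k$ for which some assignment $T$ has no essential $T$-chain of length $k+1$. It is $\infty$ if there is no such $k$.
\end{definition}

Depth is the finite-difference version of the list identification hierarchy of Charikar, Pabbaraju and Tewari \cite{CPT}. It equals the least list size with which the collection can be identified up to finite differences (Proposition~\ref{prop:list}).

\subsection{Overview of Results}

Our main result (Theorem~\ref{thm:law}) gives the optimal density under the worst preference order as an exact function of depth and allowance. Theorem~\ref{thm:uncountable} completes this classification for Borel collections by showing that every uncountable one has value zero. For the regular languages in their usual order, the threshold is sharp: positive density is possible if and only if $c=\infty$ (Corollary~\ref{cor:regular}).

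Theorem~\ref{thm:fixed} treats an arbitrary fixed order. Together with Theorem~\ref{thm:law}, it decides for every countable collection, order and profile whether positive timely density is possible. Theorem~\ref{thm:consistent} gives the exact value for eventually consistent generators with no assumption on the collection. Such generators gain nothing from any deadline later than $D(i)=i$.

\section{The Exchange Law Between Hallucination and Timely Breadth}

\begin{theorem}[Exchange Law]\label{thm:law}
Let $\calL$ be a countable collection of depth $k$, and let $(D,H)$ be a profile with allowance $c$. Put $\theta=\infty$ if $k=1$ or $c=\infty$, and $\theta=c/(k-1)$ otherwise. Under every preference order,
\[
\vadv\ge\min\{1/2,\theta\}\qquad\text{and}\qquad \viid\ge\min\{1,\theta\}.
\]
Under a generic preference order, both are equalities.
\end{theorem}

Countable collections therefore fall into three classes. At depth one, hallucination is never needed. At finite depth $k\geq 2$, the threshold allowance for density $\rho$ is $(k-1)\rho$. At infinite depth, no finite allowance guarantees any breadth. Random data raise the ceiling from $1/2$ to $1$ but leave the rate of exchange unchanged.

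\begin{theorem}[Countability Is Necessary]\label{thm:uncountable}
Let $\calL\subseteq 2^U$ be uncountable and analytic (for example, Borel), and let $D$ be a deadline function. Under a generic preference order, no generator achieves positive density in either model. This holds for randomized generators with unrestricted hallucination.
\end{theorem}

Natural orders can be as hard as generic ones.

\begin{corollary}[Regular Languages]\label{cor:regular}
Order $\{0,1\}^*$ by length and then lexicographically. For the collection of infinite regular languages, $\vadv=\viid=0$ whenever $c<\infty$. If $D(i)=O(i)$, no generator achieves positive density on this collection, even with unrestricted hallucination. For every finite $k$, some subcollection of depth $k$ attains equality in Theorem~\ref{thm:law} under this order.
\end{corollary}

Theorem~\ref{thm:uncountable} is proved in Appendix~\ref{app:impossibility}, and the corollary in Appendix~\ref{app:chains}. The proof of Theorem~\ref{thm:law} goes through a scheduling problem on a single chain, in which no data appear.

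\begin{definition}[Chain Value]
Let $c<\infty$, and let $C$ be a chain with bottom $W$. A \emph{plan} for $C$ assigns a \emph{stamp} $s(x)\in\bbN\cup\{\infty\}$ to each string, so that $s=\rk_W$ on $W$ and
\[
|\{x\notin W:s(x)\le i\}|\le ci\qquad\text{for all } i.
\]
Its \emph{hits} in a language $M$ are $Q(s,M)=\{x\in M:s(x)\le\rk_M(x)\}$. Define
\[
v(C,c)=\sup_s\,\min_{M\in C}\,d(Q(s,M),M),
\qquad
\Phi(\calL,c)=\sup_T\ \inf_{T\text{-chains }C}\ v(C,c).
\]
\end{definition}

A stamp $j$ is a promise to output the string by time $D(j)$. Strings of the bottom language are free, and all others are charged to the allowance.

\begin{lemma}[Chain Barrier]\label{lem:barrier}
Let $\calL$ be countable, and let $b:\bbN\to[0,\infty)$ satisfy $\limsup_i b(i)/i\le c<\infty$. Suppose a possibly randomized generator achieves density $\rho$ in either model. Suppose also that $|O_{D(i)}\setminus K|\le b(i)+O(1)$ on every instance, almost surely or in expectation. Then $\rho\le\Phi(\calL,c)$. If the generator is deterministic, the model is adversarial and $c=0$, then $\rho\le\Phi(\calL,0)/2$.
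\end{lemma}

Call a chain of length $m\ge2$ \emph{separated} if $\liminf_i\frac1i\sum_{a<m}|M^a_i\cap M^{a+1}|=0$.

\begin{lemma}[Separated Chains]\label{lem:separated}
A separated chain $C$ of length $m$ has $v(C,c)\le c/(m-1)$. For a countable collection under a generic order, every essential chain of length at least two is separated.
\end{lemma}

\begin{lemma}[Sweep and Race]\label{lem:sweep}
Let $\calL$ be countable with depth $k$, let $c>0$, and let $\rho\in(0,1]$. Suppose $c=\infty$ or $(k-1)\rho<c$. Under every order, some deterministic generator obeys $H$ and achieves density $\min\{1/2,\rho\}$ on adversarial data and $\rho$ on i.i.d.\ data.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
For $c>0$ the lower bounds follow from Lemma~\ref{lem:sweep}. For $c=0$ they are nontrivial only when $k=1$. In that case some $T$ makes all differences in $T$-chains finite, so $\Phi(\calL,0)=1$, and Lemma~\ref{lem:sorted} below gives the bounds.

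Now take a generic order, with $c<\infty$ and $k\geq2$. Every $T$ has essential $T$-chains of each finite length $m\le k$. Lemma~\ref{lem:separated} gives $\Phi(\calL,c)\le\theta$, so Lemma~\ref{lem:barrier} bounds both values by $\theta$. The bound $\vadv\le1/2$ is the standard racing argument (Lemma~\ref{lem:race}).
\end{proof}

\subsection{Discussion of Lemma~\ref{lem:barrier}: The Generator Must Serve a Whole Chain}

A generator that succeeds on $M^1$ can be locked onto it. After a suitable finite history, it remains timely for $M^1$ on every continuation inside $M^1$. The adversary continues inside a smaller language $M^2$ and locks the generator again. This leaves the first lock in force. Repeating the step gives a legitimate source for $M^m$ on which the generator is timely for all of $M^1,\ldots,M^m$.

On this source every output outside $M^m$ is a hallucination, so the output times describe a random plan. Independent rounding turns it into a deterministic one. We phrase locking in terms of Baire category, which covers both data models and randomized generators at once. The full proof is in Appendix~\ref{app:impossibility}.

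\subsection{Discussion of Lemma~\ref{lem:sweep}: Speculating Only Along the Chain}

The generator of \cite{GMDT} speculates on a growing list of languages that is chosen without looking at the data. Ours speculates only on active languages, which form a chain when $T$ is chosen suitably. Group its members by finite difference and keep the largest member of each group. This \emph{reduced chain} has at most $k$ members. Speculation below the target is valid, so at most $k-1$ members draw on the budget.

The difficulty is to speculate at density $\rho$ without losing a further factor to an adversary who steals the chosen strings. Algorithm~\ref{alg:sweep} therefore commits to a string only in the round in which it outputs it. It then \emph{closes} a group of about $1/\rho$ strings and never considers them again. Between these sweeps it races the adversary in the bottom language, which contains all the data.

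\begin{algorithm}[ht]
\caption{Sweep and Race}\label{alg:sweep}
\begin{algorithmic}[1]
\State \textbf{Parameters:} density $\rho$, assignment $T$, horizon $\bar u(t)$, sparse set of rounds $Z$
\State Declare all strings open, and put $q_n=\lceil n/\rho\rceil-\lceil (n-1)/\rho\rceil$
\For{$t=1,2,\ldots$}
  \State Observe and close $e_t$, and compute the reduced chain $R_t$ at $S_t$
  \If{$t\in Z$ and $M_{\bar u(t)}$ has an open string for some $M\in R_t$}
    \State Take the smallest such $M$, and say that this is its $n$th sweep
    \State Output the first open string of $M$
    \State Close the first $q_n$ open strings of $M_{\bar u(t)}$, or all of them if there are fewer
  \Else
    \State Output and close the first open string of the bottom of $R_t$ (of $U$, if $R_t$ is empty)
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Within a prefix of the target, each sweep output accounts for about $1/\rho$ strings and each race output for at most about two. This gives density $\min\{\rho,1/2\}$. Appendix~\ref{app:algorithms} sets the parameters and gives the full proof.

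\section{Timely Dense Generation Under a Fixed Preference Order}

A particular order may be easier than a generic one, because the prefixes of different hypotheses may overlap. The chain value measures this effect.

\begin{theorem}[Characterization for Every Order]\label{thm:fixed}
Fix a countable collection, a preference order, and a profile with allowance $c<\infty$. Then
\[
\viid=\Phi(\calL,c),\qquad
\tfrac12\Phi(\calL,c)\le\vadv\le\min\{\tfrac12,\Phi(\calL,c)\}.
\]
If $c=0$, then $\vadv=\Phi(\calL,0)/2$, both values are approached by eventually consistent generators, and
\begin{equation}\label{eq:phi0}
\Phi(\calL,0)=\inf_{K\in\calL}\ \sup_{\text{finite }F\subseteq K}\ \inf_{L\in\calL:\,F\subseteq L\subseteq K} d(L,K).
\end{equation}
\end{theorem}

In either model, positive density is possible exactly when $\Phi(\calL,c)>0$. Deadline and hallucination rate enter this criterion only through $c$. Moreover, a budget with $c=0$ does not improve the optimal density of any countable collection. Both adversarial bounds are attained: the lower one at $c=0$, and the upper one under generic orders.

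\begin{lemma}[Executing Plans]\label{lem:plans}
If $\calL$ is countable and $0<c<\infty$, then $\viid\ge\Phi(\calL,c)$ and $\vadv\ge\Phi(\calL,c)/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The upper bounds are Lemmas~\ref{lem:barrier} and~\ref{lem:race}. The lower bounds are Lemma~\ref{lem:plans} for $c>0$ and Lemma~\ref{lem:sorted} for $c=0$. A chain with bottom $W$ has $v(C,0)=\min_{M\in C}d(W,M)$. Hence the infimum over $T$-chains is the infimum of $d(L,K)$ over pairs with $T(K)\subseteq L\subseteq K$. Optimizing each $T(K)$ separately gives \eqref{eq:phi0}.
\end{proof}

\subsection{Discussion of Lemma~\ref{lem:plans}: Changing Plans Gradually}

The active chain can change infinitely often, and good plans for successive chains may have little in common. An abrupt switch could lose a constant fraction of a prefix or spend the budget twice. We color the universe with $q$ colors so that every relevant plan is split evenly, and hand the colors to new plans one at a time. At each scale, all but $O(1/q)$ of the budget follows plans that are well established. On adversarial data, a pairing rule compensates for stolen strings at the cost of a factor of two. The full proof is in Appendix~\ref{app:algorithms}.

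\section{Timely Dense Generation with Consistent Generators}

We now drop countability. If some language is active at $S$, let $\core_T(S)$ be the intersection of all languages active at $S$. Li, Han, Jiang and Gao \cite{LHJG} proved that generation in the limit is possible exactly when some $T$ makes all these cores infinite. For timely generation, the relevant quantity is their density.

\begin{definition}[Core Density]
The core density $\beta(\calL)$ is the supremum of the numbers $\beta\ge0$ for which some $T$ satisfies
\begin{equation}\label{eq:core}
|\core_T(S)\cap K_i|\ge\beta i
\end{equation}
for every finite $S$, every $K$ active at $S$, and every $i\ge|S|$.
\end{definition}

\begin{theorem}[Consistent Generators Gain Nothing from Delay]\label{thm:consistent}
For every collection, preference order and deadline function, the optimal density of deterministic eventually consistent generators on adversarial data is $\beta(\calL)/2$.
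\end{theorem}

The lower bound holds in the following stronger form.

\begin{lemma}[Sorted Generation]\label{lem:sorted}
For $0<\beta<\beta(\calL)$, some deterministic eventually consistent generator achieves density $\beta/2$ on adversarial data and $\beta$ on i.i.d.\ data under $D(i)=i$. Its outputs strictly increase in the preference order. If $\calL$ is countable, then $\beta(\calL)\ge\Phi(\calL,0)$.
\end{lemma}

For the upper bound, we construct one history that locks the generator onto all active languages. After that history its outputs lie in the core, and the adversary can take half of the core. Both proofs are in Appendix~\ref{app:consistent}.

\section{Discussion and Open Problems}

The exchange law gives a precise meaning to hallucination as exploration. It is the cost of serving the larger hypotheses that positive data cannot exclude, and the number of those hypotheses is determined by identification in the limit.

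Three questions remain. First, for a fixed order and $0<c<\infty$, we determine the adversarial value only within a factor of two. Second, our bounds $\theta$ and $\Phi$ apply to randomized generators, but the racing arguments behind the factors $1/2$ use determinism. Randomization is known to help in that race when there are no deadlines \cite{CLSWZ}, and we have not addressed its effect here. Third, for uncountable collections under a fixed order, we characterize only the eventually consistent case.

\appendix

\section{Additional Discussion of Related Work}\label{app:related}

The closest work is \cite{GMDT}, which introduced deadlines, the scale $D^{-1}(t)$ and sparse speculation. Density $1/2$ at $c=\infty$ is their positive result, obtained there with a randomized generator. Their impossibility results use measure-zero chains, which are one way for \eqref{eq:phi0} to vanish. Generation with infinitely many errors, without deadlines on strings, is studied in \cite{SBC,PWZ,LRT}.

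Charikar, Pabbaraju and Tewari \cite{CPT} characterized exact list identification by nested tell-tales. Our forcing argument follows the pattern of their nested diagonalization, using a category form of the locking sequences of Blum and Blum \cite{BB}. Depth one is the weak Angluin condition, which characterizes several strong notions of breadth \cite{CP,KMV}.

Kleinberg and Wei \cite{KW} characterized the breadth of index-based generators through towers of sublanguages. Formula~\eqref{eq:phi0} is a lower-density counterpart of their condition. Their later work characterizes local forms of breadth without deadlines \cite{KW3,KW4}.

Active languages, their cores, and the canonical sequence of errors in Appendix~\ref{app:consistent} come from \cite{LHJG}. So does the form of Lemma~\ref{lem:normal}, which goes back to the critical languages of \cite{KM}. Admitting hypotheses slowly and pairing strings are also used by Cai et al.\ \cite{CLSWZ} to obtain optimal density without deadlines.

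\section{Active Chains and Examples}\label{app:chains}

List a countable collection without repetition as $L^1,L^2,\ldots$. An i.i.d.\ data sequence is almost surely an enumeration of its target, so statements about all enumerations apply to it almost surely.

\begin{lemma}[Normal Form]\label{lem:normal}
Let $N:\bbN\to\bbN$ be nondecreasing and unbounded. Every assignment can be enlarged to an assignment $T$ with the following properties.
\begin{enumerate}
\item Indices increase along every $T$-chain.
\item The languages active at a finite set $S$, if any, form a $T$-chain and have indices at most $N(|S|)$.
\item On an enumeration of $K\in\calL$, the active chain changes at most $2N(t)$ times by round $t$. From some round $t_0$ on, it contains $K$ and its part above $K$ is fixed.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $r<s$ with $L^s\not\subseteq L^r$, add a string of $L^s\setminus L^r$ to $T(L^s)$. Then add strings until $N(|T(L^s)|)\ge s$. For $r<s$, the inclusion $T(L^s)\subseteq L^r$ now implies $L^s\subseteq L^r$. This gives the first two claims. Each language is active during an interval of rounds, which gives the bound on changes. Finally, $K$ is eventually always active, and only finitely many languages precede it.
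\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
Let $A^a$ be the set of binary strings with at most $a$ ones. It has $\Theta(n^{a+1})$ strings of length at most $n$, so its relative frequency in $A^{a+1}$ tends to zero. Finite changes do not affect this. Given $T$ and $m\geq2$, define successively
\[
M^a=A^{m-a}\cup T(M^1)\cup\cdots\cup T(M^{a-1}),\qquad a=1,\ldots,m.
\]
These are regular languages, and they form an essential, separated $T$-chain. Lemma~\ref{lem:separated} gives $\Phi(\calL,c)=0$ for every finite $c$, and Lemma~\ref{lem:barrier} gives the first claim. For the second, apply that lemma with $b=D$, a bound that every generator satisfies.

The subcollection $\{A^a\cup F:0\le a<k,\ F\text{ finite}\}$ has only $k$ classes modulo finite difference, so its depth is at most $k$. For $k\geq2$, the construction with $m=k$ shows that its depth is $k$ and that $\Phi\le c/(k-1)$. Equality follows as in Theorem~\ref{thm:law}.
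\end{proof}

\begin{example}[An Obstruction Without a Measure-Zero Chain]
Take $U=\bbN$ and pairwise disjoint infinite sets $Y^j$ of density zero. Let $\calL$ consist of $\bbN$ and the languages $\{1,\ldots,j\}\cup Y^j$. No three members are nested, so $\calL$ contains no measure-zero chain in the sense of \cite{GMDT}. Nevertheless, \eqref{eq:phi0} vanishes at $K=\bbN$. The depth is two and the chains of length two are separated, so $\vadv=\min\{1/2,c\}$.
\end{example}

\section{Impossibility Results}\label{app:impossibility}

\subsection{Locking and Forcing}

Let $X$ be the space of all sources. It is $U^{\bbN}$ with the product topology in the adversarial model, and the space of distributions on $U$ with total variation distance in the i.i.d.\ model. Both spaces are Polish. Write $\supp\xi$ for the set of strings that occur in $\xi$ or have positive mass under it, and put $X(K)=\{\xi:\supp\xi=K\}$. We use three facts.
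\begin{enumerate}
\item[(S1)] $X(K)$ is a dense $G_\delta$ subset of the closed set $\{\xi:\supp\xi\subseteq K\}$. Indeed, for each $x\in K$, the condition $x\in\supp\xi$ is open and dense there.
\item[(S2)] If an open set $V$ meets $X(K)$, there is a finite $F\subseteq K$ such that $V$ meets $X(L)$ whenever $F\subseteq L\subseteq K$. Take the strings in a long prefix, or a finite set carrying almost all the mass.
\item[(S3)] For any generator, $\xi\mapsto\bbE_\xi\,\mu_i(K)$ is continuous. It is the expectation of a bounded function of the first $D(i)$ data and the generator's coins.
\end{enumerate}
If a generator achieves density $\rho$, Fatou's lemma gives $\liminf_i\bbE_\xi\,\mu_i(K)\ge\rho$ for all $\xi\in X(K)$.

\begin{lemma}[Locking]\label{lem:lock}
Let $f_i:X\to[0,1]$ be continuous, with $\liminf_i f_i>\rho'$ on $X(K)$. Every open set $V$ meeting $X(K)$ has an open subset $V'$ meeting $X(K)$ such that, for some $n$,
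\[
f_i(\xi)\ge\rho'\qquad\text{for all } i\ge n\text{ and all }\xi\in V'\text{ with }\supp\xi\subseteq K.
\]
\end{lemma}

\begin{proof}
The closed sets $\bigcap_{i\ge n}\{f_i\ge\rho'\}$ cover the nonempty Polish space $V\cap X(K)$. By the Baire category theorem, one of them contains a nonempty set $V'\cap X(K)$ with $V'\subseteq V$ open. Being closed, it also contains $V'\cap\overline{X(K)}$. Now use (S1).
\end{proof}

\begin{lemma}[Forcing]\label{lem:force}
Let $\calL$ be countable. For each $K\in\calL$, let $f_{K,i}:X\to[0,1]$ be continuous, with $\liminf_i f_{K,i}>\rho'$ on $X(K)$. There is an assignment $T$ with the following property. For every $T$-chain $C$ with bottom $W$, some open set $V$ meets $X(W)$ and satisfies
\[
f_{M,i}(\xi)\ge\rho'\qquad\text{for all }M\in C,\ \xi\in V\cap X(W),\text{ and all sufficiently large }i.
\]
\end{lemma}

\begin{proof}
We define open sets for certain finite sequences of languages with increasing indices, starting from $V(\emptyset)=X$. Suppose $V(M^1,\ldots,M^{a-1})$ is defined and meets $X(M^a)$. Apply Lemma~\ref{lem:lock} to it and to $f_{M^a,i}$, obtaining $V(M^1,\ldots,M^a)$. Let $F(M^1,\ldots,M^a)\subseteq M^a$ be the finite set that (S2) gives for this new open set.

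Only finitely many sequences with increasing indices end in a given $L$. Let $T(L)$ be the union of their sets $F$, and put $T$ in normal form.

A $T$-chain $M^1,\ldots,M^m$ has increasing indices. If $V(M^1,\ldots,M^a)$ is defined and $a<m$, then
\[
F(M^1,\ldots,M^a)\subseteq T(M^a)\subseteq M^{a+1}\subseteq M^a.
\]
So this open set meets $X(M^{a+1})$, and the next one is defined. The last set $V=V(M^1,\ldots,M^m)$ lies in all the earlier ones. A source in $V\cap X(M^m)$ has support inside every $M^a$, so all $m$ locking conclusions apply to it.
\end{proof}

\begin{proposition}[Depth and List Identification]\label{prop:list}
A countable collection has depth at most $k<\infty$ if and only if some deterministic learner outputs lists of at most $k$ languages with the following guarantee. On every enumeration of every $K\in\calL$, all but finitely many lists contain a language that differs finitely from $K$.
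\end{proposition}

\begin{proof}
If the depth is at most $k$, put a witnessing assignment in normal form and output the reduced chain. Conversely, let $f_{K,i}$ indicate that the learner's $i$th list contains a finite variant of $K$. Apply Lemma~\ref{lem:force} with $\rho'=1/2$. For each essential $T$-chain, a single list contains finite variants of all its members. These variants are distinct, so the chain has length at most $k$.
\end{proof}

\subsection{The Chain Barrier}

\begin{lemma}[Racing]\label{lem:race}
Fix a deterministic generator, a language $W$, and a finite sequence $\sigma$ over $W$. On some enumeration of $W$ extending $\sigma$, the generator outputs at most $j/2+O(\sqrt j)$ strings of $W_j$ for every $j$.
\end{lemma}

\begin{proof}
After $\sigma$, present the first unused string of $W$, except in rounds that are perfect squares. In those rounds present the first string of $W$ not yet presented. This enumerates $W$, and all of $W_j$ is used within $|\sigma|+O(j)$ rounds. Outside $\sigma$ and the square rounds, each output in $W_j$ is preceded in its own round by the theft of an earlier string of $W_j$.
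\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Fix $\eps\in(0,1)$. Apply Lemma~\ref{lem:force} with $f_{K,i}(\xi)=\bbE_\xi\,\mu_i(K)$ and $\rho'=\rho-\eps$. Let $C$ be a $T$-chain with bottom $W$, and run the generator on some $\xi\in V\cap X(W)$. This is an instance with target $W$, so the hallucination bound applies.

If that bound holds almost surely, choose an event $\Omega$ of probability at least $1-\eps$ on which its additive constant is uniformly bounded. If it holds in expectation, let $\Omega$ be the sure event. For $x\notin W$, put $\tilde s(x)=\min\{j:x\in O_{D(j)}\}$ on $\Omega$. Put $\tilde s(x)=\infty$ off $\Omega$, or if $x$ is never output. Then
\[
\sum_{x\notin W}\Pr[\tilde s(x)\le i]\le ci+o(i),
\]
and for every $M\in C$ and all large $i$,
\[
|W\cap M_i|+\sum_{x\in M_i\setminus W}\Pr[\tilde s(x)\le\rk_M(x)]\ge(\rho-2\eps)i.
\]
Independently for each $x\notin W$, draw $s(x)$ from the law of $\tilde s(x)$, and then replace it by $\infty$ with probability $\eps$. Set $s=\rk_W$ on $W$, which makes every string of $W$ a hit in every $M\in C$. By Chernoff bounds and the Borel--Cantelli lemma, some outcome satisfies
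\[
|\{x\notin W:s(x)\le i\}|\le(1-\eps)ci+o(i),\qquad
\min_{M\in C}d(Q(s,M),M)\ge\rho-3\eps.
\]
If $c>0$, the constraint on a plan holds for all $i$ beyond some $i_0$. Replacing the finitely many stamps at most $i_0$ outside $W$ by $\infty$ gives a plan with the same densities. If $c=0$, replace all stamps outside $W$ by $\infty$. This removes only $o(i)$ hits from $M_i$, since those hits have stamps at most $i$. In both cases $v(C,c)\ge\rho-3\eps$. Hence $\Phi(\calL,c)\ge\rho$.

For the last claim, $V$ contains all extensions of some finite sequence over $W$. Choose $\xi$ by Lemma~\ref{lem:race}. The set $W\cap M_i$ is a prefix of $W$, and only $o(i)$ outputs by time $D(i)$ lie outside $W$. Thus $(\rho-\eps)i\le\frac12|W\cap M_i|+o(i)$ for every $M\in C$, and $v(C,0)\ge2(\rho-\eps)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:separated}]
The sets $M^a_i\setminus M^{a+1}$ for $a<m$ are pairwise disjoint and avoid $M^m$. A hit in $M^a_i$ has stamp at most $i$. So every plan satisfies
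\[
\sum_{a<m}|Q(s,M^a)\cap M^a_i|\le ci+\sum_{a<m}|M^a_i\cap M^{a+1}|.
\]
Dividing by $i$ and taking lower limits proves the first claim.

Fix an essential chain and $n\in\bbN$. The orders for which the last sum is at most $i/n$ for some $i\ge n$ form an open set. To see that it is dense, take any initial segment, of length $p$ say. Append $i$ new strings of $M^1\setminus M^2$, then $i$ new strings of $M^2\setminus M^3$, and so on. Now $M^a_i$ lies in the initial segment and the $a$th block, so the sum is at most $mp$. This is at most $i/n$ for large $i$. There are only countably many chains and values of $n$.
\end{proof}

\subsection{Uncountable Collections}

\begin{lemma}\label{lem:blocks}
Let $\calP$ be an uncountable collection, $Y\subseteq U$ a finite set, and $m,i\in\bbN$. There are $K^1,\ldots,K^m\in\calP$ and sets $A^a\subseteq K^a\setminus Y$ of size $i$ such that $A^a\cap K^b=\emptyset$ whenever $a<b$.
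\end{lemma}

\begin{proof}
For finite $F$, let $\calP_F$ consist of the members disjoint from $F$. Discard every language that belongs to a countable $\calP_F$. This discards countably many languages. Among those that remain there are $K^1,K'$ with $K^1\setminus K'$ infinite, since a language has only countably many finite variants. Choose $A^1\subseteq K^1\setminus(K'\cup Y)$ of size $i$. The family $\calP_{A^1}$ contains $K'$ and is therefore uncountable. Continue inside it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uncountable}]
Every uncountable analytic subset of a Polish space contains a copy of the Cantor set \cite[Theorem~29.1]{Kechris}. Let $\calP\subseteq\calL$ be such a copy. Its nonempty open subsets are uncountable.

Fix a nonempty basic open set $G\subseteq\calP$ and $n\in\bbN$. Consider the following property of an order: for some $i\ge n$, there are $m=nD(i)$ languages in $G$ whose $i$-prefixes are pairwise disjoint outside a common set of size at most $i/n$. The property is open. It is also dense. Given an initial segment $Y$, take $i\ge n(|Y|+1)$ and append the blocks $A^1,\ldots,A^m$ that Lemma~\ref{lem:blocks} gives for $G$. These blocks are disjoint, and $K^a_i\subseteq Y\cup A^a$. So a generic order has the property for all $G$ and $n$. Fix such an order.

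Suppose a generator achieves density $\rho>0$. Call a source \emph{simple} if it is an eventually constant sequence or a finitely supported rational distribution. There are countably many simple sources, and those supported in $K$ are dense in $\overline{X(K)}$. By Lemma~\ref{lem:lock}, each $K\in\calP$ has a simple source $\xi$ and an integer $n_0$ with
\[
\bbE_\xi\,\mu_i(K)\ge\rho/2\qquad\text{for all }i\ge n_0.
\]
For fixed $(\xi,n_0)$ this condition on $K$ is closed in $\calP$, because $K\mapsto K_i$ is locally constant. By the Baire category theorem, one pair $(\xi,n_0)$ works throughout some $G$.

For $n\ge n_0$, sum the inequality over the $m$ languages supplied by the order. The generator makes only $D(i)$ outputs by time $D(i)$, so $m\rho i/2\le D(i)+mi/n$. Hence $\rho\le4/n$ for all large $n$, a contradiction.
\end{proof}

\section{Deterministic Algorithms with a Positive Allowance}\label{app:algorithms}

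\subsection{Common Ingredients}

Assume $c>0$ and fix $\eps>0$. Let $\iota(t)=\max\{i:D(i)\le(1+\eps)t\}$, with $\max\emptyset=0$, and define the clock $u(t)=\lceil(1+\eps)\iota(t)\rceil$. It is nondecreasing and unbounded, and
\begin{align}
u(t)&\ge(1+\eps)j\qquad\text{whenever }t\ge D(j)/(1+\eps),\label{eq:clock1}\\
u(t)&\le\left(\frac{(1+\eps)^2}{c}+o(1)\right)B(t)=o(t).\label{eq:clock2}
\end{align}
The first inequality is immediate. The second follows from $B(D(\iota(t)))\le(1+\eps)B(t)$, which holds because $B$ is nondecreasing and $B(t)/t$ is nonincreasing.

Choose a nondecreasing unbounded $N:\bbN\to\bbN$ that grows slowly enough that
\begin{equation}\label{eq:slow}
N(t)^2u(t)=o(t)\qquad\text{and}\qquad N(D(i))=O(\log i).
\end{equation}
All assignments below are put in normal form for this $N$. The active chain then changes $O(\log i)$ times by round $D(i)$.

\begin{lemma}[Random Data Rarely Steal]\label{lem:iid}
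Let the data be i.i.d. For each $i$, let $\Gamma_i$ be a set of rounds such that $e_1,\ldots,e_{t-1}$ determine whether $t\in\Gamma_i$. If $|\Gamma_i|=O(i)$ almost surely, then almost surely $o(i)$ strings are stolen in the rounds of $\Gamma_i$.
\end{lemma}

\begin{proof}
Fix $a\in\bbN$ and a rational $\delta>0$. Choose a finite set $F$ whose complement has mass at most $\delta/a$. Among the first $ai$ rounds of $\Gamma_i$, the number of data outside $F$ is stochastically dominated by a binomial variable of mean at most $\delta i$. It exceeds $2\delta i$ with probability $e^{-\Omega(i)}$, so almost surely this happens for only finitely many $i$. Strings of $F$ account for at most $|F|$ thefts. Intersect these events over all $a$ and $\delta$.
\end{proof}

\subsection{Analysis of Sweep and Race}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
If $c<\infty$, choose $\eps$ with $(k-1)\rho(1+\eps)^2<c$, and let $T$ witness depth $k$. If $c=\infty$, choose $\eps$ and $T$ arbitrarily. Let $\bar u(t)$ be the least perfect square that is at least $u(t)$, so $\bar u\sim u$. Let $Z=\{z_1,z_2,\ldots\}$, where $z_1=1$ and $z_{n+1}=z_n+N(z_n)$. Run Algorithm~\ref{alg:sweep}. Since $q_n\ge1$, every used string is closed, so all outputs are legal.

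Fix an enumeration of $K$. From round $t_0$ on, $R_t$ begins with fixed languages $M^1\supset\cdots\supset M^h\supset K^*$, and its remaining members are subsets of $K$. Here $K^*\supseteq K$, the difference $K^*\setminus K$ is finite, and $h$ is finite with $h\le k-1$.

\textbf{Hallucination.}
After $t_0$, only sweeps of $M^1,\ldots,M^h$ can output strings outside $K^*$. Suppose $M$ is swept $n$ times by round $t$. These sweeps close distinct strings of $M_{\bar u(t)}$. A sweep that closes less than its quota exhausts the current horizon. This happens at most once per value of $\bar u$, and so at most $\sqrt{\bar u(t)}$ times. Therefore
\[
n/\rho\le\bar u(t)+(1+1/\rho)\sqrt{\bar u(t)}.
\]
It follows that $|O_t\setminus K|\le(h\rho+o(1))u(t)$. By \eqref{eq:clock2}, the generator obeys $H$.

\textbf{Deadlines.}
Each sweep by round $t$ closes a string among the first $\bar u(t)$ of one of $N(t)$ languages. So there are at most $N(t)\bar u(t)$ such sweeps. The interval $[D(i)/(1+\eps),D(i)]$ contains $\Omega(D(i)/N(D(i)))$ rounds of $Z$. By \eqref{eq:slow}, for large $i$ one of these rounds has no sweep. In that round $t$, all of $K^*_{\bar u(t)}$ is closed.

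Let $P$ be the initial segment of $K^*$ ending at the $i$th string of $K$. It has $i+O(1)$ strings, so by \eqref{eq:clock1} it is entirely closed by round $D(i)$. Only open strings are output. Hence all but finitely many outputs in $K$ are on time.

\textbf{Density.}
Let $G_1$ and $G_2$ count the outputs in $P$ made from round $t_0$ on by sweeps and by race steps, respectively. We count the strings of $P$ according to how they are closed. Only $O(1)$ are closed before $t_0$, and race steps close $G_2$.

A sweep of $M^a$ with $a\le h$ closes nothing in $K^*$. Indeed, $M^a_{\bar u(t)}\cap K^*\subseteq K^*_{\bar u(t)}$, and the latter set has no open string because the smallest eligible language is swept.

A sweep of $M\subseteq K^*$ touches $P$ exactly when its output lies in $P$. The first open string of $M$ only moves forward, so these are consecutive sweeps of $M$. Any $n$ consecutive quotas sum to at most $n/\rho+1$. Summing over languages, sweeps close at most $G_1/\rho+O(\log i)$ strings of $P$.

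It remains to count open strings closed by the data. Let $W^t$ be the bottom of $R_t$. Call round $t$ \emph{contested} if $W^{t-1}\cap K_i$ has an open string at the end of round $t-1$, and let $\Gamma_i$ be the set of contested rounds. Since $e_t\in W^t$, a datum can close a string of $K_i$ only in a contested round or in a round where the bottom changes.

If $t>t_0$ is contested and $t-1\notin Z$, then round $t-1$ was a race step with output in $P$. The set $\Gamma_i$ is a union of $O(\log i)$ intervals, because a fixed bottom never regains open strings. The gaps of $Z$ tend to infinity, so for every $\delta>0$, an interval of length $\ell$ contains at most $\delta\ell+O_\delta(1)$ rounds of $Z$. Thus
\[
|\Gamma_i|\le G_2+\delta|\Gamma_i|+O_\delta(\log i).
\]
As $G_2\le i+O(1)$, this gives $|\Gamma_i|\le G_2+o(i)$. Altogether,
\[
i\le G_1/\rho+2G_2+o(i),
\]
and so $G_1+G_2\ge\min\{\rho,1/2\}\,i-o(i)$. On i.i.d.\ data, Lemma~\ref{lem:iid} shows that the data close only $o(i)$ strings of $P$. Then $i\le G_1/\rho+G_2+o(i)$, which gives density $\rho$.
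\end{proof}

\subsection{Executing Plans}

\begin{proof}[Proof of Lemma~\ref{lem:plans}]
Fix $0<\lambda<\Phi(\calL,c)$ and an integer $q\ge4$. Choose $\eps$ with $(1-1/q)(1+\eps)^2<1$. Choose $T$, and a plan $s_C$ for each $T$-chain $C$, so that the hits of $s_C$ have lower density at least $\lambda$ in every member of $C$.

\textbf{The schedule.}
There are countably many chains. By the strong law of large numbers applied to a uniformly random coloring, some $\chi:U\to\mathbb Z/q\mathbb Z$ satisfies the following. For each $T$-chain $C$ with bottom $W$, each $M\in C$, and each color $\gamma$,
\begin{align}
|\{x\notin W:\chi(x)=\gamma,\ s_C(x)\le j\}|&\le cj/q+o(j),\label{eq:col1}\\
|\{x\in Q(s_C,M)\cap M_j:\chi(x)=\gamma\}|&\ge\lambda j/q-o(j).\label{eq:col2}
\end{align}
Choose positive integers $b_n\ge nb_{n-1}$ so that both error terms are at most $j/n$ whenever $j\ge b_n$ and $C\subseteq\{L^1,\ldots,L^n\}$.

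In the first round with $u(t)>b_n$, let $C_n$ be the chain of active languages with index at most $n$. If it is nonempty, \emph{stage $n$} schedules every string $x$ with
\[
\chi(x)\equiv n\pmod q\qquad\text{and}\qquad b_n<s_{C_n}(x)\le b_{n+q-2},
\]
giving it the stamp $s_{C_n}(x)$. A scheduled string is \emph{released} as soon as $u(t)$ reaches its stamp. Its stage has been chosen by then. A string may be scheduled by several stages.

Fix an enumeration of $K$. For large $n$, the chain $C_n$ contains $K$. Let $b_n<j\le b_{n+1}$. The stages up to $n-q+1$ schedule $O(b_{n-1})=o(j)$ strings in total. The only other stages with stamps at most $j$ are the $q-1$ stages $n-q+2,\ldots,n$. Hence $O(j)$ strings are scheduled with stamps at most $j$. By \eqref{eq:col1}, at most $(1-1/q)cj+o(j)$ of them lie outside $K$.

Call $x\in K$ \emph{promised} if it is scheduled with a stamp at most $\rk_K(x)$. The $q-3$ stages $n-q+3,\ldots,n-1$ use different colors. Each schedules all its hits of that color in $K_j$, except possibly the $o(j)$ hits with stamps at most $b_{n-1}$. By \eqref{eq:col2},
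\begin{equation}\label{eq:promised}
|\{x\in K_j:x\text{ is promised}\}|\ge(1-3/q)\lambda j-o(j).
\end{equation}

\textbf{The generator.}
A \emph{phase} is a maximal interval of rounds in which the full active chain has the same bottom $W$. After the first datum of a phase, pair the unused strings of $W$ consecutively in the preference order. A round is a \emph{threat} if its datum is a stolen string with an unused partner. In round $t$, apply the first rule that fits.
\begin{enumerate}
\item If the round is a threat and $\rk_W(e_t)\le N(t)u(t)$, output the partner.
\item If a released string is unused, output one.
\item If the round is a threat, output the partner.
\item Output the first unused string of $W$.
\end{enumerate}
While no language is active, output any unused string. In the i.i.d.\ model, omit Rules 1 and 3.

After $t_0$, only Rule 2 can hallucinate. Thus $|O_t\setminus K|\le((1-1/q)c+o(1))u(t)$, and the generator obeys $H$ by \eqref{eq:clock2}.

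By round $t$, Rule 1 is applied at most $N(t)^2u(t)$ times, and Rule 2 is applied $O(u(t))$ times. Both counts are $o(t)$. So for large $j$, some round in $[D(j)/(1+\eps),D(j)]$ applies neither rule. In that round every released string is used. By \eqref{eq:clock1},
\begin{equation}\label{eq:served}
\text{every string scheduled with a stamp at most $(1+\eps)j$ is used by round $D(j)$.}
\end{equation}
In particular, all but finitely many promised strings are either on time or stolen by their deadlines.

\textbf{Random data.}
Let $\Gamma_i$ consist of the rounds $t\le D(i)$ for which the bottom language has an unused string of $K_i$ at the end of round $t-1$. For such $t>t_0$, round $t-1$ either applied Rule 2 or output a string of $K_i$. Since $u(D(i))=O(i)$ by \eqref{eq:clock2}, we have $|\Gamma_i|=O(i)$. A theft from $K_i$ by round $D(i)$ occurs before $t_0$, in $\Gamma_i$, or at the start of a phase. Lemma~\ref{lem:iid} shows that there are $o(i)$ such thefts. By \eqref{eq:promised}, the density is at least $(1-3/q)\lambda$.

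\textbf{Adversarial data.}
Let $x\in K_i$ be a promised string that is stolen, and let $y$ be its partner in that phase. There are $O(\log i)$ phases by round $D(i)$, so we may ignore thefts before $t_0$ and at the start of a phase. We discard two further kinds of strings.

First, discard $x$ if $y\notin K_i$ or $\rk_K(x)>(1+\eps)\rk_K(y)$. The pairs of one phase do not interleave. So each phase has at most one pair crossing the end of $K_i$, and $O(\log i)$ pairs inside $K_i$ with such a ratio of ranks. This discards $O(\log^2i)$ strings.

Second, discard $x$ if the theft of $x$ or $y$ was a threat in which Rule 2 was applied. In such a round $t$, Rule 1 did not fit, so $N(t)u(t)<i$. Let $t^*$ be the last round satisfying this inequality. Rule 2 is applied $O(u(t^*))=O(i/N(t^*))=o(i)$ times by then, and each application discards at most two strings.

For every remaining $x$, the generator outputs $y$ in the same phase, no later than the round in which $x$ is stolen. The stamp of $x$ is at most $(1+\eps)\rk_K(y)$. So \eqref{eq:served} shows, with finitely many exceptions, that $y$ is on time. The map $x\mapsto y$ is injective, since $y$ is output in one phase and has one partner there.

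Thus at most $i\mu_i(K)+o(i)$ promised strings of $K_i$ are stolen, and at most $i\mu_i(K)+O(1)$ are not. By \eqref{eq:promised}, the density is at least $(1-3/q)\lambda/2$. Letting $q\to\infty$ and $\lambda\to\Phi(\calL,c)$ proves the lemma.
\end{proof}

\section{The Exact Value for Consistent Generators}\label{app:consistent}

\begin{proof}[Proof of Lemma~\ref{lem:sorted}]
Let $T$ satisfy \eqref{eq:core}. Put $I^t=\core_T(S_t)$, or $I^t=U$ if no language is active. Each $I^t$ is infinite. From some round $t_0$ on, the target $K$ is active, so $I^t\subseteq K$ and $|I^t\cap K_i|\ge\beta i$ for all $i\ge t$.

\textbf{A sorted stream.}
Build an increasing sequence $y_1,y_2,\ldots$ by appending four strings in each round. In round $t$, append the first four strings of $\bigcup_{\sqrt t\le\tau\le t}I^\tau$ that follow the last string appended. All but finitely many $y_j$ lie in $K$.

Let $r(t)$ count the strings of $K$ up to $y_{4t}$. For large $t$, put $\tau=\lceil\sqrt t\,\rceil$. The set $I^\tau$ is part of the union in every round from $\tau$ to $t$. Hence each of its strings between $y_{4\tau}$ and $y_{4t}$ is appended. Since $r(t)\ge4t-O(1)\ge\tau$,
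\[
\beta r(t)\le|I^\tau\cap K_{r(t)}|\le4t+r(\lceil\sqrt t\,\rceil).
\]
Induction gives $r(t)=O(t)$, and substituting this back gives $r(t)\le(4/\beta+o(1))t$. Therefore
\begin{equation}\label{eq:stream}
j-O(1)\le\rk_K(y_j)\le(1+o(1))j/\beta.
\end{equation}

\textbf{The outputs.}
Put $h_t=\lceil t+\sqrt t\,\rceil$. In round $t$, output the unused string $y_{j_t}$ with the least index $j_t\ge h_t$. One has already been appended, because $[h_t,4t]$ contains more than $2t$ indices. The indices $j_t$ strictly increase.

Set $j_0=0$, and let $\tau\le t$ be the last round with $j_{\tau-1}<h_\tau$. Every index in $[h_\tau,j_t]$ belongs to an observed string or to an output of rounds $\tau,\ldots,t$. Thus
\[
j_t\le h_\tau+(t-\tau)+|S_t|\le t+\sqrt t+1+|S_t|.
\]
By \eqref{eq:stream}, for large $t$ we have $o_t\in K$ and
\[
t\le\rk_K(o_t)\le(1+o(1))(t+|S_t|)/\beta.
\]
So these outputs are on time. The bound $|S_t|\le t$ gives density $\beta/2$. On i.i.d.\ data, $|S_t|=o(t)$ almost surely, by the law of large numbers applied outside a finite set of mass close to one. This gives density $\beta$.

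\textbf{Countable collections.}
Let $\beta<\Phi(\calL,0)$, and take $T$ in normal form with $v(C,0)>\beta$ for all $T$-chains. For each $s$, finitely many $T$-chains have bottom $L^s$. Enlarge $T(L^s)$ until $|L^s\cap M_i|\ge\beta i$ for all members $M$ of these chains and all $i\ge|T(L^s)|$. The core at $S$ is the bottom $L^s$ of the active chain, and $|S|\ge|T(L^s)|$. Hence \eqref{eq:core} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
The lower bound is Lemma~\ref{lem:sorted}. For the upper bound, let a deterministic eventually consistent generator achieve density $\rho$ under $D$, and fix $\eps\in(0,1)$.

Call a data sequence of length $t$ \emph{bad for $K$} if $o_t\notin K$, or if $\mu_i(K)<\rho-\eps$ for some $i$ with $D(i)=t$. An enumeration of $K$ has only finitely many bad prefixes. Whether a given sequence is bad for $K$ is determined by a finite initial segment of $K$.

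Fix a listing of all finite sequences. For $K\in\calL$, let $\sigma^1$ consist of the first string of $K$. If $\sigma^j$ has a bad proper extension over $K$, take the first one in the listing and append the $(j+1)$st string of $K$ to obtain $\sigma^{j+1}$. Otherwise stop, and put $\sigma(K)=\sigma^j$. The process stops, since otherwise it would enumerate $K$ with infinitely many bad prefixes. No proper extension of $\sigma(K)$ over $K$ is bad for $K$.

Constructing $\sigma^1,\ldots,\sigma^j$ examines finitely many sequences. So there is an $n(K)$ such that every $K'\in\calL$ with $K'_{n(K)}=K_{n(K)}$ produces the same first $j$ terms. For such $K'$, the sequence $\sigma(K')$ extends $\sigma(K)$. Increase $n(K)$ so that $n(K)\ge|\sigma(K)|/\eps$ and $K_{n(K)}$ contains all strings of $\sigma(K)$. Set $T(K)=K_{n(K)}$.

Let $S$ be a finite set at which some language is active, and put $I=\core_T(S)\supseteq S$. For each active $K$, the set $T(K)$ is an initial segment of $S$, because $T(K)\subseteq S\subseteq K$. Choose an active $K'$ with $n(K')$ largest, which is possible since $n(K')\le|S|$. Then $K'_{n(K)}=K_{n(K)}$ for every active $K$. So $\sigma=\sigma(K')$ extends $\sigma(K)$ for every active $K$. Its strings lie in $S$, and $|\sigma|\le\eps|S|$.

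On every continuation of $\sigma$ inside $I$, all later outputs lie in every active language, and hence in $I$. Outputs are distinct, so $I$ is infinite. Now continue $\sigma$ by always presenting the first unused string of $I$. Each later output is preceded in its own round by the theft of an earlier string of $I$. For every active $K$, the generator therefore outputs at most $|\sigma|+\frac12|I\cap K_i|$ strings of $K_i$.

If $i\ge|S|$, then $D(i)>|\sigma|$, so the prefix of length $D(i)$ is not bad for $K$. This gives
\[
(\rho-\eps)i\le\eps i+\tfrac12|I\cap K_i|.
\]
Thus $\beta(\calL)\ge2\rho-4\eps$. Letting $\eps\to0$ completes the proof.
\end{proof}

\end{document}
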